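# One Stark-shifted line determines the potential of a particle in a box

Claude

*Autonomous unpublished manuscript*

**Abstract.** A static field is the usual tool for separating resonant transitions of quantum systems that share a control. We ask when a resonance can survive every value of that field. For a particle in a rectangular box of any dimension, we prove that one energy level, known for all uniform fields, determines a bounded potential. Likewise, one transition frequency from the ground state determines a $C^4$ potential up to a constant. On an interval, any one transition frequency determines both an $H^4$ potential and a strictly increasing $H^4$ dipole, up to constants. The results on transitions rest on an abstract test for the algebraic independence of the eigenvalues of several operator pencils. The test also gives all algebraic relations among the Stark curves of a symmetric rotor with axial dipole.

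## 1 Introduction

### 1.1 Physical model

A charged particle in the box $\Omega=(0,L_1)\times\dots\times(0,L_d)$, subject to a real potential $V$ and a uniform electric field $u(t)\in\mathbf R^d$, obeys
$$\mathrm i\dot\psi=(-\Delta+V+u\cdot x)\psi,\qquad \psi|_{\partial\Omega}=0. \tag{1}$$
When $u$ is frozen at a value $\mu$, the energy levels are the eigenvalues $\lambda_0(\mu;V)<\lambda_1(\mu;V)\le\dots$ of $-\Delta+V+\mu\cdot x$. Their differences are the *spectral lines*.

We also consider single-input systems
$$\mathrm i\dot\psi=(H+uW)\psi, \tag{2}$$
and call *Stark curves* the eigenvalues of $H+\mu W$ as functions of $\mu\in\mathbf R$. There are two examples.

- The *interval system* $(V,W)$ has $H=-\partial_x^2+V$ on $(0,\pi)$, with Dirichlet conditions, and a real dipole function $W$.
- The *symmetric rotor* has state space $L^2(\mathrm{SO}(3))$. Its drift has the eigenvalue $Aj(j+1)-(A-C)k^2$ on the Wigner function $D_j^{k,m}$, and $W=-\delta\cos\beta$, where $\beta$ is the second Euler angle and $A,C,\delta>0$. Each sector $(k,m)$ is invariant. Its Stark curves are denoted by $E_j^{k,m}(\mu)$, $j\ge\max(|k|,|m|)$.

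Chambrion and Pozzoli [1] control a family of systems (2) with one field by writing $u=\mu+v(t)$. Their test asks that any two coinciding lines be separated at first or second order in $\mu$. They also identify an obstruction, *related dynamics*, in which two systems are copies of each other. This leaves a question: if two systems share one line to all orders in $\mu$, must they be copies of each other?

### 1.2 Contribution and main results

For lines from the ground state of (1), known at all fields, the answer is yes in every dimension.

**Theorem 1.** *Let $d\ge1$ and let $V,\tilde V$ be real potentials on the box $\Omega$.*

*(i) Suppose that $V,\tilde V\in L^\infty(\Omega)$. If, for some $j,l\ge0$, one has $\lambda_j(\mu;V)=\lambda_l(\mu;\tilde V)$ for all $\mu\in\mathbf R^d$, then $V=\tilde V$ almost everywhere.*

*(ii) Suppose that $V,\tilde V\in C^4(\overline\Omega)$. If, for some $j,l\ge1$,*
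$$\lambda_j(\mu;V)-\lambda_0(\mu;V)=\lambda_l(\mu;\tilde V)-\lambda_0(\mu;\tilde V)\quad\text{for all }\mu\in\mathbf R^d,$$
*then $V-\tilde V$ is constant.*

The ground energy is real analytic in $\mu$, so by (i) its Taylor series at $0$ determines $V$. In physical terms, the energy, dipole moment, polarizability and hyperpolarizabilities of the ground state determine the potential.

An open set of fields would not suffice in (ii) when $d\ge2$. For $V=V_1(x_1)+V_2(x_2)$, the first line does not depend on $V_2$ when $\mu_1$ is bounded and $\mu_2$ is large.

On an interval, any line may be used, and it determines the dipole as well.

**Theorem 2.** *Let $V,W,\tilde V,\tilde W\in H^4(0,\pi)$ be real, with $W$ and $\tilde W$ strictly increasing, and let $\lambda_n,\tilde\lambda_n$ be the Stark curves of the two interval systems. Suppose that $i<j$, $k<l$, and*
$$\lambda_j-\lambda_i=\tilde\lambda_l-\tilde\lambda_k$$
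*on a nonempty open interval. Then $(i,j)=(k,l)$, and both $V-\tilde V$ and $W-\tilde W$ are constant.*

For these systems, the test of [1] carried to all orders is therefore complete.

**Corollary 3.** *Consider countably many interval systems $(V_m,W_m)$ as in Theorem 2, no two of which differ only by additive constants. Any two distinct lines of the family differ at some finite order at $\mu=0$. For all but countably many $\mu$, all lines are distinct. The family is simultaneously approximately controllable.*

The last assertion means that one control steers any finitely many of the systems from given unit vectors to arbitrarily small neighbourhoods of given unit vectors. Two systems that differ only by constants have proportional propagators, so they must be excluded.

For the rotor, every Stark curve differs by a constant from one with $|k|\le m$ [1, Theorem 10(a)]. There are no other relations.

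**Theorem 4.** *The functions $E_j^{k,m}$, $|k|\le m\le j$, are algebraically independent over the field of meromorphic functions on $\mathbf C$. For all but countably many real $\mu$, their values are algebraically independent over $\mathbf Q$.*

### 1.3 A brief survey of the literature

#### 1.3.1 Lifting resonances

Non-resonance is the main hypothesis of the controllability criteria in [2, 3]. It holds for generic potentials [4]. For a given system, it is usually obtained by shifting the control and computing the first perturbation coefficients [1, 2, 5]. Such computations give sufficient conditions only.

#### 1.3.2 Inverse problems and continuation of eigenvalues

At zero field, the whole Dirichlet spectrum does not determine $V$, even on an interval [6]. The ground-state density does, up to a constant [7]. The closest results to ours that we know are those of Hall [8] and Hall and Lucha [9]. They recover $f$ from the ground energy of $-\Delta+\mu f$, for classes of symmetric or radial monotone $f$, by using the concentration of the ground state as $\mu\to\infty$.

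We use analytic continuation in $\mu$ instead. This has been studied mainly to prove irreducibility of spectral curves [10–13], and Lemma 6 below follows that classical pattern. Three other ideas have clear precedents. Lemma 8 is a local analogue of Gårding's convexity theorem for hyperbolic polynomials [14]. The group argument in Theorem 10 belongs to the theory of finitary permutation groups [15]. Directional averages of the potential appear at high energy in the theory of periodic operators [16, 17], as they do in Section 4.

#### 1.3.3 Novelty of the contribution

Our results require no genericity, smallness, symmetry or analyticity of $V$. Two mechanisms are, to our knowledge, new. The first is a repulsion inequality for *differences* of eigenvalues, which allows one end of a line to be continued while the other stays fixed. The second uses a complex transverse field to isolate a one-dimensional band at all energies.

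### 1.4 Content of the paper

Section 2 presents the abstract independence test and applies it to the rotor. Section 3 treats the interval. Section 4 proves Theorem 1 in higher dimension. Standard perturbation theory [18] is used throughout.

## 2 Relations between Stark curves: a monodromy approach

### 2.1 Continuation of the eigenvalues

**Definition 5.** Let $H$ be self-adjoint, bounded below and with compact resolvent, and let $W$ be bounded and self-adjoint. The couple $(H,W)$ satisfies $\mathbb A$ if:

- **(A1)** for real $\mu$, the eigenvalues $\lambda_0(\mu)<\lambda_1(\mu)<\dots$ of $H+\mu W$ are simple, and $\lambda_{n+1}(0)-\lambda_n(0)\sim2an$ for some $a>0$;
- **(A2)** the minimum $w_-$ and the maximum $w_+$ of the spectrum of $W$ are distinct and belong to its essential spectrum;
- **(A3)** for some orthonormal eigenbasis $(\phi_n)$ of $H$ and each $r\in\mathbf Z$, the limit $b_r=\lim_n\langle\phi_{n+r},W\phi_n\rangle$ exists.

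It satisfies $\mathbb A^+$ if, moreover:

- **(A4)** $\lambda_n''(0)=s/\lambda_n(0)+O(\lambda_n(0)^{-2})$ for some $s>0$.

Fix finitely many couples satisfying $\mathbb A$. A *label* $\xi$ consists of one of the couples and an index $n$, and $\lambda_\xi$ is its Stark curve. Let $D_R=\{|\mu|<R\}$. Let $\Sigma$ be the set of $\mu\in\mathbf C$ at which one of the operators $H+\mu W$ has an algebraically multiple eigenvalue.

The gaps tend to infinity, so all but finitely many eigenvalues of each couple stay simple and holomorphic on $D_R$. The others are the roots of a monic polynomial with holomorphic coefficients, whose discriminant has no real zero. Hence $\Sigma$ is closed, discrete and disjoint from $\mathbf R$.

Each $\lambda_\xi$ therefore continues, as an eigenvalue, along every path in $\mathbf C\setminus\Sigma$. Loops based at $0$ permute the labels of each couple. These permutations form the *monodromy group* $G$, and each of them moves only finitely many labels. An identity between Stark curves with entire coefficients remains true when an element of $G$ is applied to all its labels.

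**Lemma 6.** *Every continuation of a Stark curve satisfies $|\operatorname{Im}\lambda|\le\|W\|\,|\operatorname{Im}\mu|$. On the real axis, $\lambda_n(\mu)/\mu\to w_\mp$ as $\mu\to\pm\infty$. Every orbit of $G$ is infinite.*

*Proof.* A unit eigenvector $f$ gives $\operatorname{Im}\lambda=\langle f,Wf\rangle\operatorname{Im}\mu$. The limits follow from (A2) and the min-max principle.

The sum of the curves in a finite orbit would be single valued and locally bounded, hence entire. The bound on its imaginary part would make it affine. This is impossible because its slopes at $\pm\infty$ differ. ∎

**Lemma 7.** *There is $N(R)=o(R)$ such that all Stark curves of index at least $N(R)$ extend holomorphically to $D_R$.*

*Proof.* Fix $K>0$. We claim that, for large $n$ and $|\mu|\le Kn$, the circle $|z-\lambda_n(0)-b_0\mu|=an$ contains no eigenvalue of $H+\mu W$. Its Riesz projection then has rank one, as it does at $\mu=0$. Thus $\lambda_n$ is holomorphic on $D_{Kn}$, and the lemma follows because $K$ is arbitrary.

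If the claim fails, then along a subsequence there are unit vectors with $(H+\mu_nW)f_n=z_nf_n$ and
$$\mu_n/n\to\nu,\qquad (z_n-\lambda_n(0))/n\to z,\qquad |z-b_0\nu|=a.$$
Put $f_n(r)=\langle\phi_{n+r},f_n\rangle$, extended by zero to $r<-n$. We have $\|(H-\lambda_n(0))f_n\|=O(n)$, and (A1) gives $|\lambda_{n+r}(0)-\lambda_n(0)|\ge cn|r|$ for some $c>0$. Hence $\sum_r r^2|f_n(r)|^2$ is bounded, and a subsequence converges in $\ell^2(\mathbf Z)$ to a unit vector $f$. By (A3),
$$2ar\,f(r)+\nu\sum_{r'}b_{r-r'}f(r')=zf(r).$$
The periodic function $F=\sum f(r)e^{\mathrm ir\theta}$ thus solves $-2\mathrm iaF'+\nu bF=zF$, where $b=\sum b_re^{\mathrm ir\theta}$ is bounded with mean $b_0$. A nonzero periodic solution exists only if $z-b_0\nu\in2a\mathbf Z$, a contradiction. ∎

### 2.2 Level repulsion

Let $0<R\le\infty$ and $w>0$. Call a set $\mathcal F$ of real-analytic real functions on $(-R,R)$ a *$w$-family on $D_R$* if, for some closed discrete $\Sigma\subset\mathbf C\setminus\mathbf R$:

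- its members continue along every path in $D_R\setminus\Sigma$;
- loops permute its members;
- every continuation satisfies $|\operatorname{Im}g|\le w|\operatorname{Im}\mu|$.

The members need not be eigenvalues of any operator.

**Lemma 8.** *Let $\mathcal F$ be a $w$-family on $D_R$.*

*(a) If $R<\infty$ and $g\in\mathcal F$ has the least value at $0$, then $g''(0)\le12w/R$.*

*(b) Suppose that $R=\infty$, that the values $g(0)$ are bounded, and that $g(x)/x$ has a limit as $x\to+\infty$ which is independent of $g\in\mathcal F$. Then every member is affine.*

*Proof.* Suppose that $g(0)\ge m$ for all $g\in\mathcal F$, and put $f=g-m+2w\mu$. On the upper half-disc, all continuations satisfy $0<\arg f<\pi$. On the real axis $w\le f'\le3w$, so $f(x)\ge wx$ for $x>0$.

Let $\zeta=\mu/(1-\mu/R)^2$, or $\zeta=\mu$ if $R=\infty$. It maps the upper half-disc onto the upper half-plane, and $(0,R)$ onto $(0,\infty)$. On the half-disc minus $\Sigma$, set
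$$U(\mu)=\sup\arg f(\mu)-\arg\zeta(\mu),$$
where the supremum is over all continuations. Locally this is the supremum of uniformly bounded harmonic functions. So $U$ is bounded, continuous and subharmonic.

Near $x\in(0,R)$, the derivatives of all the $f$ are uniformly bounded, because their imaginary parts are. Hence $U\to0$ at $x$. On the rest of the boundary of the half-disc, except at $0$ and $R$, we have $\arg\zeta\to\pi$. The remaining boundary points, including those in $\Sigma$, form a countable set. The extended maximum principle [19, Theorem 3.6.9] therefore gives $U\le0$. Taking normal derivatives,
$$\frac{f'(x)}{f(x)}\le\frac{\zeta'(x)}{\zeta(x)}=\frac1x+\frac2{R-x},\qquad0<x<R. \tag{3}$$

(a) Take $m=g(0)$. The left side of (3) is $1/x+f''(0)/(2f'(0))+O(x)$. Hence $g''(0)\le4f'(0)/R\le12w/R$.

(b) After subtracting a linear function and enlarging $w$, the common limit is $0$. Translating (3) shows that, if $g(x_0)\ge-M$ for all $g\in\mathcal F$, then
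$$g'(x)\le\frac{g(x)+M}{x-x_0}\quad\text{for }x>x_0. \tag{4}$$
Let $M$ bound $|g(0)|$. By (4), $(g(x)+M)/x$ is nonincreasing on $(0,\infty)$, and its limit is $0$. So $g\ge-M$ there. The same argument for $-g$ gives $|g|\le M$ on $(0,\infty)$. Now apply (4) to the two reflected families $\pm g(-\mu)$ and let $x_0\to-\infty$. This yields $g'=0$. ∎

### 2.3 An independence test

From now on in this section, the couples satisfy $\mathbb A^+$. We write $s_\xi$ for the constant in (A4) of the couple of $\xi$, and $G_\eta$ for the stabilizer of $\eta$.

**Proposition 9.** *If the orbit $G_\eta\xi$ is finite, then $\lambda_\xi-(s_\xi/s_\eta)^{1/2}\lambda_\eta$ is an affine function of $\mu$.*

*Proof.* Dividing each couple by $\sqrt s$, we may assume that $s=1$ for all of them. Let $Y$ be the $G$-orbit of the pair $(\xi,\eta)$. For $p=(\xi',\eta')\in Y$, call $\xi'$ and $\eta'$ partners, and set $g_p=\lambda_{\xi'}-\lambda_{\eta'}$. The $g_p$ form a $w$-family on $\mathbf C$ for some $w$.

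**Step 1: each label lies in boundedly many pairs.** Every $\eta'$ has exactly $k=|G_\eta\xi|$ partners $\xi'$. Suppose that $\xi$ had infinitely many partners $\eta'$. By Lemma 6, there are $h_0,\dots,h_k\in G$ with the $h_i\xi$ distinct. Together they move finitely many labels, so they all fix some partner $\eta'$ of $\xi$. Then $\eta'$ has $k+1$ partners, a contradiction. Transitivity on $Y$ gives the uniform bound.

**Step 2: the values $g_p(0)$ are bounded.** By (A4), all but finitely many curves satisfy $\lambda''(0)>0$ and $1/\lambda''(0)=\lambda(0)+O(1)$. By Step 1, only finitely many pairs involve an exceptional curve. Hence there is $L$ such that
$$g_p(0)<-L\quad\Longrightarrow\quad g_p''(0)>0. \tag{5}$$

Suppose that $g_{p_0}(0)<-L$. We may assume that $N(R)\to\infty$ in Lemma 7. Let $Y_R$ be the set of pairs in $Y$ having a label of index less than $N(R)$. It is invariant under loops in $D_R\setminus\Sigma$, has $o(R)$ elements, and contains $p_0$ for large $R$.

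Let $Z=\{p\in Y_R:g_p(0)<-L\}$ and $q=|Z|$. The sums of the $g_p$ over the $q$-element subsets of $Y_R$ form a $qw$-family on $D_R$. The sum over $Z$ has the least value at $0$. By (5) and Lemma 8(a),
$$0<g_{p_0}''(0)\le\sum_{p\in Z}g_p''(0)\le\frac{12qw}{R}\longrightarrow0\quad\text{as }R\to\infty.$$
This is absurd. Exchanging $\xi$ and $\eta$ gives the upper bound.

**Step 3.** By Lemma 6, all the $g_p$ have the same slope at $+\infty$. Lemma 8(b) concludes the proof. ∎

Call $\xi$ and $\eta$ *equivalent* if $\lambda_\xi-\alpha\lambda_\eta$ is affine for some real $\alpha\ne0$.

**Theorem 10.** *Consider finitely many couples satisfying $\mathbb A^+$.*

*(a) If $\xi$ and $\eta$ are equivalent, then $\alpha=(s_\xi/s_\eta)^{1/2}$. Distinct labels of one couple are never equivalent.*

*(b) Let $F$ be a finite set of labels, none equivalent to $\eta$. The elements of $G$ that fix $F$ pointwise carry $\eta$ to infinitely many labels.*

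*(c) Pairwise inequivalent Stark curves are algebraically independent over the meromorphic functions on $\mathbf C$.*

*Proof.* (a) If $\xi$ is equivalent to $\eta$, then $G_\eta$ fixes $\xi$. Proposition 9 identifies $\alpha$, since $\lambda_\eta$ is not affine. Within one couple $\alpha=1$, so $\lambda_{h\xi}(0)-\lambda_{h\eta}(0)$ does not depend on $h\in G$. The index of $h\eta$ can be arbitrarily large, so (A1) forces $\xi=\eta$.

(b) Let $S$ be the equivalence class of $\eta$. It is invariant under $G_\eta$, and by Proposition 9 all orbits of $G_\eta$ outside $S$ are infinite. Choose $g\in G$ with $g\eta\ne\eta$. Let $\Delta$ be the finite set of labels outside $S$ that $g$ moves. By (a), $g\eta\in\Delta$.

Neumann's separation lemma [15] states that a group acting with only infinite orbits can move any finite set off any other. So, for each finite $F'\supset F$, some $h\in G_\eta$ satisfies $h\Delta\cap F'=\emptyset$. The element $hgh^{-1}$ moves only labels in $S\cup h\Delta$, so it fixes $F$. It sends $\eta$ to $hg\eta\notin F'$.

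(c) Take a nontrivial polynomial relation involving the fewest curves $\lambda_{\xi_1},\dots,\lambda_{\xi_r}$, and clear denominators. By minimality, it is a nonzero polynomial equation for $\lambda_{\xi_r}$ over the field of meromorphic germs at $0$. Elements of $G$ that fix $\xi_1,\dots,\xi_{r-1}$ preserve its coefficients. By (b), it has infinitely many roots, a contradiction. ∎

### 2.4 Proof of Theorem 4

In the sector $(k,m)$, the operator $W$ has spectrum $[-\delta,\delta]$ and is tri-diagonal [1]. For $j\ge1$, its diagonal entries are $-\delta km/(j(j+1))$. The squared modulus of the entry linking $j-1$ and $j$ is $\delta^2jF(j)$, where
$$F(j)=\frac{(j^2-k^2)(j^2-m^2)}{j^3(4j^2-1)}.$$
The off-diagonal entries are nonzero, so the spectrum is simple. With suitable phases they tend to $\delta/2$. Thus $\mathbb A$ holds. Second-order perturbation theory gives
$$(E_j^{k,m})''(0)=\frac{\delta^2}{A}\big(F(j)-F(j+1)\big)=\frac{\delta^2}{4A}\left(\frac1{j(j+1)}+\frac{3(\frac14-k^2-m^2)}{j^4}+O(j^{-5})\right). \tag{6}$$
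Hence (A4) holds with $s=\delta^2/4$ in every sector.

Suppose that $E_j^{k,m}$ and $E_{j'}^{k',m'}$ are equivalent, with $|k|\le m$ and $|k'|\le m'$. Then $\alpha=1$, and the slopes at infinity agree, so the difference is constant. By monodromy, the same identity holds for infinitely many pairs $(j,j')$. Evaluation at $0$ forces $j=j'$ when these indices are large.

The first derivatives then give $km=k'm'$, and (6) gives $k^2+m^2=k'^2+m'^2$. Thus $m\pm k=m'\pm k'$, and the sectors coincide. By Theorem 10(a), so do the original labels. Theorem 10(c) now gives the first assertion.

Each nonzero rational polynomial in the curves is consequently a nonzero analytic function. It has countably many real zeros, which proves the second assertion. ∎

## 3 Recovery of the potential on an interval

### 3.1 High-energy estimates

**Lemma 11.** *An interval system satisfies $\mathbb A$ if $V$ is bounded and $W$ is continuous and nonconstant. It satisfies $\mathbb A^+$ if, moreover, $V,W\in H^4$.*

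*Proof.* Conditions (A1) and (A2) are classical. Put $N=n+1$. Since $\phi_n=\sqrt{2/\pi}\sin Nx+O(1/N)$, condition (A3) holds with $b_r=\frac1\pi\int_0^\pi W\cos rx\,dx$.

For (A4), let $\mu$ be complex with $|\mu|\le1$. Put $q=V+\mu W$ and write $\langle\cdot\rangle$ for the mean over $(0,\pi)$. All estimates below are uniform in $\mu$. Set
$$p=k-\frac q{2k}+\frac{q''-q^2}{8k^3},$$
and choose $k=N+O(1/N)$ with $\langle p\rangle=N$. Then $y=p^{-1/2}\sin\int_0^xp$ satisfies the Dirichlet conditions. It solves $y''+Qy=0$, where
$$Q=p^2+\frac{p''}{2p}-\frac{3p'^2}{4p^2}=k^2-q+O_{L^2}(N^{-4}).$$
Since $\|y\|_\infty\le C\|y\|_2$, we obtain $\|(H+\mu W-k^2)y\|\le CN^{-4}\|y\|$.

The operator $(z-\lambda_n(\mu))(H+\mu W-z)^{-1}$ is holomorphic on the disc $|z-N^2|\le N/2$. It is uniformly bounded on the boundary, hence inside. Therefore $\lambda_n(\mu)=k^2+O(N^{-4})$. Squaring $\langle p\rangle=N$ gives
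$$\lambda_n(\mu)=N^2+\langle q\rangle+\frac{\langle q^2\rangle-\langle q\rangle^2-\langle q''\rangle}{4N^2}+O(N^{-4}).$$
Cauchy's estimates yield (A4), with $2s=\langle W^2\rangle-\langle W\rangle^2>0$. ∎

Now let $W\in C^2[0,\pi]$. Let $e_n(\tau)$ and $\chi_n$ be the Dirichlet eigenvalues and real normalized eigenfunctions of $-\partial_x^2+\tau W$, for real $\tau$. For small $\nu$, define $E(\nu)$ and a probability density $\rho_\nu$ by
$$\int_0^\pi\sqrt{E(\nu)-\nu W}\,dx=\pi,\qquad\rho_\nu\propto(E(\nu)-\nu W)^{-1/2}.$$

**Lemma 12.** *There are $\varepsilon,c>0$ such that, for large $n$ and $|\tau|\le\varepsilon n^2$, the distance from $e_n(\tau)$ to the other eigenvalues is at least $cn$, and $\chi_n$ is uniformly bounded. If also $\tau/n^2\to\nu$, then $e_n(\tau)/n^2\to E(\nu)$, and $\chi_n^2\to\rho_\nu$ in the weak-star topology of $L^\infty$.*

*Proof.* For small $\varepsilon$, the function $p=(e_n-\tau W)^{1/2}$ is comparable to $n$, and $p'/p$ is bounded in $C^1$. Write $\chi_n=ap^{-1/2}\sin\vartheta$ and $\chi_n'=ap^{1/2}\cos\vartheta$. Then
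$$\vartheta'=p+\frac{p'}{2p}\sin2\vartheta,\qquad\frac{a'}a=-\frac{p'}{2p}\cos2\vartheta.$$
Integration by parts gives $\int_0^xfe^{2\mathrm i\vartheta}=O(\|f\|_{C^1}/n)$. Hence $\int_0^\pi p=(n+1)\pi+O(1/n)$ and $a=a(0)(1+O(1/n))$. The first relation gives the assertions on eigenvalues. The second, with $\chi_n^2=a^2(1-\cos2\vartheta)/(2p)$, gives those on eigenfunctions. ∎

We record two consequences. For bounded $V$, first-order perturbation theory gives
$$\lambda_n(\nu n^2)-e_n(\nu n^2)\longrightarrow\int_0^\pi V\rho_\nu. \tag{7}$$
If $W$ is strictly increasing and $f\in L^1$, then
$$\int_0^\pi f\rho_\nu=0\ \text{ for all small }\nu\quad\Longrightarrow\quad f=0. \tag{8}$$
Indeed, $z=\nu/E(\nu)$ covers a neighbourhood of $0$. Expanding $(1-zW)^{-1/2}$ shows that $f$ annihilates the polynomials in $W$, and these are dense in $C[0,\pi]$.

### 3.2 Proof of Theorem 2, and of Theorem 1 for $d=1$

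By analyticity, $\lambda_j-\lambda_i-\tilde\lambda_l+\tilde\lambda_k=0$ on $\mathbf R$. By Theorem 10(c), the terms in each equivalence class cancel modulo affine functions. By Theorem 10(a), a class contains at most one curve of each system, and the factors $\alpha$ are positive. So $\lambda_j-\tilde\lambda_l$ is affine. After adding constants to $\tilde V$ and $\tilde W$, we have $\lambda_j=\tilde\lambda_l$, and hence $\lambda_i=\tilde\lambda_k$.

By Lemma 6, an identity $\lambda_n=\tilde\lambda_{n'}$ holds for infinitely many $n$. Evaluation at $0$ gives $n'=n$ for large $n$.

Setting $\mu=\nu n^2$, we get $E(\nu)=\tilde E(\nu)$ for small $\nu$. Thus $\int\sqrt{1-zW}=\int\sqrt{1-z\tilde W}$ for small $z$. The two dipoles have the same moments, hence the same distribution. Being continuous and increasing, they are equal.

Now (7) and (8) give $V=\tilde V$. Simplicity of the spectrum gives $(i,j)=(k,l)$. This proves Theorem 2 and, after rescaling, Theorem 1(ii) for $d=1$.

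Theorem 1(i) for $d=1$ starts from $\lambda_j=\tilde\lambda_l$ and $W=\tilde W=x$. From that point, the argument uses only Lemma 6, (7) and (8), which hold for bounded potentials. ∎

### 3.3 Proof of Corollary 3

By Theorem 2, the difference of two distinct lines is a nonzero analytic function. This gives the first two assertions.

Fix $\mu$ at which all lines are distinct. By [1, Theorem 9, Step 1], the shifted family is then simultaneously approximately controllable provided that each coupling graph is connected. In this graph, two eigenfunctions are joined when their $W_m$ matrix element is nonzero.

The projection onto the span of a connected component commutes with $W_m$. Since the function $W_m$ is injective, this projection is multiplication by an indicator function. It fixes or annihilates the ground state, which is positive. So it is the identity or zero, and the graph is connected. ∎

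## 4 Recovery of the potential in higher dimension

Let $d\ge2$. After a dilation, $\Omega=\Omega'\times(0,\pi)$, with coordinates $(x',t)$. Fix $\omega\in(0,\infty)^{d-1}$ and consider the fields $\mu=(\sigma\omega,\tau)$. The Hamiltonian is
$$H(\sigma,\tau)=K(\sigma)+T(\tau)+V,\qquad K(\sigma)=-\Delta'+\sigma\,\omega\cdot x',\qquad T(\tau)=-\partial_t^2+\tau t.$$
We use Lemma 12 for $T(\tau)$.

A large real $\sigma$ reduces the problem to an edge of the box, where monodromy raises the index of an eigenvalue. To see the interior, we must then bring $\sigma$ back to a fixed size without meeting the other transverse modes. We do so along a complex ray.

### 4.1 Isolation of the lowest transverse mode

**Lemma 13.** *There are $c>0$ and $C_0\ge1$ with the following property. Let $\sigma=re^{\mathrm i\theta}$, with $r$ large and $0\le\theta\le\pi/4$. Then $K(\sigma)$ has a simple eigenvalue $\kappa(\sigma)$, which continues its ground energy from $\theta=0$, and*
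$$\|(K(\sigma)-\kappa(\sigma)-z)^{-1}\|\le C_0\big(r^{-2/3}+|z|^{-1}\big) \tag{9}$$
*whenever $z\ne0$ and $\operatorname{Re}z\le cr^{2/3}$. If $\theta=\pi/4$, then (9) also holds whenever $z\neq0$ and $\operatorname{Im}z\le cr^{2/3}$.*

*Proof.* A dilation turns $K(\sigma)$ into $r^{2/3}A$, where $A=-\Delta+e^{\mathrm i\theta}\omega\cdot y$ on $r^{1/3}\Omega'$. Let $A_\infty$ be the same Dirichlet operator on the orthant.

The operator $A_\infty$ is a tensor sum of sectorial Airy operators. Their eigenvalues are $e^{2\mathrm i\theta/3}\omega_i^{2/3}a_j$, where the $-a_j$ are the zeros of $\mathrm{Ai}$. The spectrum of such a tensor sum is the sum of the spectra [20, Section XIII.9]. It thus has the form $e^{2\mathrm i\theta/3}\{m_0<m_1<\dots\}$.

Put $c=(m_1-m_0)/5$. Let $Z_\theta$ be the set of points $z=e^{2\mathrm i\theta/3}m_0+w$ such that $|w|\ge c$ and one of the following holds:

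- $\operatorname{Re}w\le2c$;
- $\theta=\pi/4$ and $\operatorname{Im}w\le2c$.

This set misses the spectrum of $A_\infty$. We claim that $(A-z)^{-1}$ is bounded on $Z_\theta$, uniformly in $\theta$ and large $r$.

Otherwise there is a sequence with $r\to\infty$, $z\in Z_\theta$, $\|f\|=1$ and $(A-z)f\to0$. Then
$$\|\nabla f\|^2+e^{\mathrm i\theta}\int\omega\cdot y\,|f|^2=z+o(1).$$
Taking the real part in the first case, and the imaginary part in the second, shows that $\int|y||f|^2$ is bounded. Hence $\operatorname{Im}z$ is bounded and $\|\nabla f\|^2=\operatorname{Re}z+O(1)$.

If $z$ is bounded along a subsequence, then $f$ is precompact in $L^2$. A limit is an eigenfunction of $A_\infty$ with eigenvalue in the limiting set $Z_\theta$, which is impossible.

Otherwise $h=(\operatorname{Re}z)^{-1/2}\to0$. Extend $f$ by odd reflection across the coordinate hyperplanes, and cut it off smoothly at a radius $R$ that tends slowly to infinity. The resulting function $F$ satisfies
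$$\|(h^2\Delta+1)F\|=O(h^2R+h/R)=o(h).$$
A semiclassical defect measure of $F$ is therefore supported on $|\xi|=1$ and invariant under the free flow [21, Chapter 5]. It is finite. It is nonzero, because $\|F\|$ stays away from zero while $\|h\nabla F\|$ and $\int|y||F|^2$ are bounded. No such measure exists, and the claim follows.

The Riesz projection of the circle $|w|=c$ now has rank independent of $\theta$. At $\theta=0$ the rank is one for large $r$, by the min-max principle. Let $\kappa_0$ be the enclosed eigenvalue. The maximum principle bounds $(z-\kappa_0)(A-z)^{-1}$ inside the circle. Undoing the dilation gives (9). ∎

Let $M\ge1$ bound $|V|$ and $|\tilde V|$, and put $R_0=4C_0M$. Choose $r_0$ so that Lemma 13 applies for $r\ge r_0$ and $\min(1,c)\,r_0^{2/3}\ge R_0$. Let $\mathcal S$ be the sector $r\ge r_0$, $0\le\theta\le\pi/4$.

Call $(\sigma,\tau)\in\mathcal S\times\mathbf R$ *$n$-admissible* if $e_n(\tau)$ is at distance at least $2R_0$ from the other $e_j(\tau)$, and
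$$\theta=\pi/4\qquad\text{or}\qquad e_n(\tau)-e_0(\tau)+R_0\le cr^{2/3}.$$
At such a point, (9) shows that
$$\mathcal R_n(z):=(K+T-\kappa-e_n-z)^{-1}=\bigoplus_j\big(K-\kappa-(z+e_n-e_j)\big)^{-1}$$
has norm at most $1/(2M)$ on the circle $|z|=R_0$. Inside the circle, its only singularity is a pole of rank one at $0$.

By a Neumann series, $H(\sigma,\tau)$ has exactly one eigenvalue within $R_0$ of $\kappa+e_n$. Denote it by $\Lambda_n(\sigma,\tau;V)$. It is simple, so it is holomorphic in $(\sigma,\tau)$ near each admissible point. For real $\sigma$, the min-max principle gives $\Lambda_n=\lambda_n((\sigma\omega,\tau);V)$.

In the same way, let $U$ be a real potential on $\Omega'$ bounded by $M$. For $\sigma\in\mathcal S$, the operator $K(\sigma)+U$ has exactly one eigenvalue $\zeta(\sigma;U)$ within $R_0$ of $\kappa(\sigma)$. It is the analytic continuation of $\lambda_0(\sigma\omega;U)$.

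### 4.2 Two limits

For real $r$, let $\varphi_r$ be the normalized ground state of $K(r)$, let $\Pi_r$ be the projection onto it, and put $v_r(t)=\int V(x',t)\varphi_r(x')^2\,dx'$. Define $\tilde v_r$ from $\tilde V$ in the same way.

Choose $r_k\to\infty$ along which $v_r$ and $\tilde v_r$ have weak-star limits $v$ and $\tilde v$ in $L^\infty$. The density $\varphi_r^2$ concentrates at $0$, so $v=V(0,\cdot)$ when $V$ is continuous on $\overline\Omega$. Let $\Sigma$ and $G$ refer to the two interval systems $(v,t)$ and $(\tilde v,t)$. Loops may be based at any real point.

**Lemma 14.** *For real $\tau$ and each $n$,*
$$\lambda_n((r_k\omega,\tau);V)-\kappa(r_k)\longrightarrow\lambda_n(\tau;v).$$
*Suppose that a loop $\gamma\subset\mathbf C\setminus\Sigma$, based at $\tau_*\in\mathbf R$, carries $\lambda_j(\cdot;v)$ to $\lambda_n(\cdot;v)$. Then, for large $k$, continuation along $\{r_k\}\times\gamma$ carries the germ of $\lambda_j((\sigma\omega,\tau);V)$ at $(r_k,\tau_*)$ to the germ of $\lambda_n((\sigma\omega,\tau);V)$. The same holds for $\tilde V$.*

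*Proof.* Let $\tau$ range over a compact subset of $\mathbf C$. Write $H(r,\tau)-\kappa(r)$ in blocks with respect to $\Pi_r\otimes1$. The first diagonal block is $T(\tau)+v_r$. The off-diagonal blocks are bounded by $M$. The second diagonal block has real part at least $cr^{2/3}-O(1)$.

Since $T(0)^{-1/2}$ is compact, $T(0)^{-1/2}(v_{r_k}-v)T(0)^{-1/2}\to0$ in norm. The Schur complement formula then gives
$$\big\|(H(r_k,\tau)-\kappa(r_k)-z)^{-1}-\Pi_{r_k}\otimes(T(\tau)+v-z)^{-1}\big\|\longrightarrow0,$$
locally uniformly in $(\tau,z)$ off the limiting spectrum. For real $\tau$ the operators are uniformly bounded below, so the ordered eigenvalues converge.

Along $\gamma$, the limiting eigenvalue is simple. For large $k$, a small circle around it encloses exactly one eigenvalue of $H(r_k,\tau)-\kappa(r_k)$, and this eigenvalue is simple. It provides the continuation, which is jointly holomorphic in $(\sigma,\tau)$. ∎

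For a function $f$ on $\Omega$, write $f_\nu(x')=\int_0^\pi f(x',t)\rho_\nu(t)\,dt$.

**Lemma 15.** *Fix $\sigma\in\mathcal S$ with $\theta=\pi/4$. If $|\tau_n|\le\varepsilon n^2$ and $\tau_n/n^2\to\nu$, then*
$$\Lambda_n(\sigma,\tau_n;V)-e_n(\tau_n)\longrightarrow\zeta(\sigma;V_\nu).$$

*Proof.* By Lemma 12, $(\sigma,\tau_n)$ is $n$-admissible for large $n$. Let $|z|=R_0$. By (9), the operators $(K-\kappa-z-s)^{-1}$ are uniformly bounded for large real $|s|$. They tend to zero on the domain of $K$ as $|s|\to\infty$, and hence strongly.

We claim that, for $f\in L^2(\Omega)$,
$$\mathcal R_n(z)(f\chi_n)=\big((K-\kappa-z)^{-1}f_\nu\big)\otimes\chi_n+o(1). \tag{10}$$
The $\chi_n$ are uniformly bounded, so by density it suffices to take $f=a(x')b(t)$. The summand $j=n$ of $\mathcal R_n$ gives the main term, since $\int b\chi_n^2\to\int b\rho_\nu$. The other summands contribute a vector of norm at most
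$$\|b\chi_n\|\,\sup_{j\ne n}\|(K-\kappa-z-e_n+e_j)^{-1}a\|.$$
This tends to zero because the gaps around $e_n$ tend to infinity. So (10) holds.

Apply (10) repeatedly in the series $\sum_p(-\mathcal R_nV)^p\mathcal R_n$, whose terms are bounded by $2^{-p}$. For $a\in L^2(\Omega')$ we obtain
$$(H(\sigma,\tau_n)-\kappa-e_n-z)^{-1}(a\otimes\chi_n)=\big((K+V_\nu-\kappa-z)^{-1}a\big)\otimes\chi_n+o(1).$$
Take for $a$ a unit eigenvector of $K+V_\nu$ with eigenvalue $\zeta$. Integrate over the circle, first against $1$ and then against $z$. If $P_n$ is the Riesz projection of $\Lambda_n$, this gives
$$P_n(a\otimes\chi_n)=a\otimes\chi_n+o(1),\qquad(\Lambda_n-\kappa-e_n)P_n(a\otimes\chi_n)=(\zeta-\kappa)\,a\otimes\chi_n+o(1).$$
The lemma follows. ∎

### 4.3 Proof of Theorem 1

By the Airy scaling, $e_1(\tau)-e_0(\tau)\to\infty$ as $\tau\to+\infty$. Fix a bounded open interval $I$ on which $e_1-e_0\ge2R_0$, and fix $\tau_*\in I$. Every point of $\mathcal S\times I$ is $0$-admissible.

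For $r\ge r_0$ and $|\tau|\le\varepsilon n^2$, consider the path made of an arc and two segments,
$$(r_k,\tau_*)\longrightarrow(r_ke^{\mathrm i\pi/4},\tau_*)\longrightarrow(re^{\mathrm i\pi/4},\tau_*)\longrightarrow(re^{\mathrm i\pi/4},\tau). \tag{11}$$
If $n$ is large, and $k$ is large depending on $n$, all its points are $n$-admissible.

**Proof of (i).** We use induction on $d$. The case $d=1$ was settled in Section 3.2.

By Lemma 6, there are infinitely many $n$ for which some loop carries $\lambda_j(\cdot;v)$ to $\lambda_n(\cdot;v)$. The same loop carries $\lambda_l(\cdot;\tilde v)$ to some $\lambda_{n'}(\cdot;\tilde v)$. By Lemma 14, the hypothesis becomes
$$\lambda_n((\sigma\omega,\tau);V)=\lambda_{n'}((\sigma\omega,\tau);\tilde V)$$
near $(r_k,\tau_*)$, for all large $k$. Letting $k\to\infty$ gives $|e_n(\tau_*)-e_{n'}(\tau_*)|\le2M$. So $n'=n$ when $n$ is large.

Continuing along (11), we find that for infinitely many $n$,
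$$\Lambda_n(\sigma,\nu n^2;V)=\Lambda_n(\sigma,\nu n^2;\tilde V)\qquad(\sigma=re^{\mathrm i\pi/4},\ r\ge r_0,\ |\nu|\le\varepsilon).$$
Lemma 15 gives $\zeta(\sigma;V_\nu)=\zeta(\sigma;\tilde V_\nu)$ on this ray, hence on all of $\mathcal S$. Thus $\lambda_0(r\omega;V_\nu)=\lambda_0(r\omega;\tilde V_\nu)$ for $r\ge r_0$.

Ground energies are real analytic, $\omega$ is arbitrary in the orthant, and $\varepsilon$ does not depend on $\omega$. Therefore $V_\nu$ and $\tilde V_\nu$ have the same ground energy on all of $\mathbf R^{d-1}$. By induction, $V_\nu=\tilde V_\nu$ for $|\nu|\le\varepsilon$.

For each $a\in L^2(\Omega')$, apply (8) to the function $t\mapsto\int(V-\tilde V)a\,dx'$. It vanishes, so $V=\tilde V$.

**Proof of (ii).** Here $v=V(0,\cdot)$ and $\tilde v=\tilde V(0,\cdot)$ are of class $C^4$. By Lemma 14,
$$\lambda_j(\cdot;v)-\lambda_0(\cdot;v)=\lambda_l(\cdot;\tilde v)-\lambda_0(\cdot;\tilde v).$$
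Theorem 2 shows that $j=l$ and that $v-\tilde v$ is constant. In particular, $G$ acts in the same way on the indices of the two systems.

By Theorem 10(a) and (b), there are infinitely many $n$ for which some loop fixes the index $0$ and carries $j$ to $n$. Apply Lemma 14 to both ends of the line, and then continue along (11) with $\tau\in I$. We obtain
$$\Lambda_n(\sigma,\tau;V)-\Lambda_n(\sigma,\tau;\tilde V)=\Lambda_0(\sigma,\tau;V)-\Lambda_0(\sigma,\tau;\tilde V)$$
for $\sigma=re^{\mathrm i\pi/4}$, $r\ge r_0$ and $\tau\in I$.

Let $n\to\infty$. By Lemma 15 with $\nu=0$, the left side has a limit that does not depend on $\tau$. So the right side is independent of $\tau\in I$, first on the ray and then, by analyticity, for all $\sigma\in\mathcal S$. Taking $\sigma$ real and varying $\omega$, real analyticity gives
$$\partial_{\mu_d}\big(\lambda_0(\mu;V)-\lambda_0(\mu;\tilde V)\big)=0\quad\text{on }\mathbf R^d.$$
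The same argument applies to each coordinate. Hence $\lambda_0(\cdot;V)=\lambda_0(\cdot;\tilde V+C)$ for some constant $C$, and (i) gives $V=\tilde V+C$. ∎

## 5 Conclusion

In the settings of Theorems 1 and 2, a single resonance that persists at every static field forces two systems to coincide up to additive constants. For the symmetric rotor, a static field outside a countable set removes every rational relation among the levels with $|k|\le m$.

The proofs give neither a stability estimate nor a bound on the order at which two lines separate. The product structure of the box is essential to Section 4, and we do not know whether Theorem 1 holds on general bounded domains.
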